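# Asymptotic equivalence with Gaussian white noise in ill-conditioned mixture-models with varying mixing-weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ independent observations from mixtures of a fixed number of unknown densities on $[0,1]^d$, with known varying mixing-weights. The components are $s$-Hölder and bounded away from zero. The smallest eigenvalue $k_n$ of the Gram matrix of the weights may tend to zero, provided that $nk_n\to\infty$. For $s>d/2$, we prove that the model is asymptotically equivalent, in the sense of Le Cam, to a Gaussian white noise model, in every dimension and for every array of weights. We then show that ill-conditioning can lower the smoothness needed. Suppose that the weights lie within $O(\sqrt{k_n})$ of their mean and that the pooled density has smoothness larger than $d/2$. For components of smoothness $s<d/2$, equivalence then holds if and only if $k_n=o(n^{2s/d-1})$. The proof rests on a multiscale replacement argument for Bayes risks and uses no quantile coupling.

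*Keywords:* Asymptotic equivalence; Hölder spaces; Le Cam distance; Lindeberg method; Mixture-models

## 1. Introduction

In a mixture-model with varying mixing-weights, each observation comes from one of $M$ subpopulations. Its label is missing, but the probabilities of the labels are known. The theory of these models has been built one problem at a time. Estimation of the components is studied in Maiboroda (1996) and Pokhyl'ko (2005), tests on their moments in Doronin and Maiboroda (2015), and minimax homogeneity tests in Autin and Pouet (2011, 2012). An application to microarray data is given in Maiboroda and Sugakova (2012).

Autin and Pouet (2014) let the smallest eigenvalue $k_n$ of the Gram matrix of the weights tend to zero. They obtained the rate of testing $(nk_n)^{-2s/(1+4s)}$, which is the rate for detecting a signal in white noise of level $(nk_n)^{-1/2}$, and they compared their model with ill-posed inverse problems. This raises a question about the whole experiment. When is an ill-conditioned mixture-model equivalent to a Gaussian model for all decision problems with bounded loss?

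For a single density on $[0,1]$ that is bounded away from zero, the answer is known:

- an i.i.d. sample is asymptotically equivalent to white noise when $s>1/2$ (Nussbaum, 1996; see also Carter, 2002, and Brown et al., 2004),
- equivalence fails when $s=1/2$ (Brown and Zhang, 1998),
- the Le Cam distance is of order $n^{-(2s-1)/(4s+2)}$ when $1/2<s\le1$ (Ray and Schmidt-Hieber, 2018).

Ray and Schmidt-Hieber point out that their Haar coupling extends neither to $s>1$ nor to dimension $d$, where the threshold $d/2$ is expected. For Gaussian regression that threshold was reached by Reiß (2008). The closest work on non-identically distributed observations is Jähnisch and Nussbaum (2003), where the observations are real and their density varies smoothly with their index. In a mixture-model with $d=1$ and a fixed number of distinct weight vectors, each repeated many times, the i.i.d. theory can be applied stratum by stratum. It does not cover a general array of weights.

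After describing the setting in Section 2, we give in Section 3 upper and lower bounds on the Le Cam distance for arbitrary weights. For Hölder components bounded away from zero and $nk_n\to\infty$, we prove that

- equivalence holds for every $s>d/2$, with no further condition on the weights, and the distance is $O\big((nk_n)^{-(2s-d)/(4s+2d)}\ln^3(nk_n)\big)$,
- if the weights are within $O(\sqrt{k_n})$ of their mean, $k_n\asymp n^{-\gamma}$ with $0<\gamma<1$, and the pooled density has smoothness larger than $d/2$, then equivalence holds exactly when $s>(1-\gamma)d/2$,
- in that range of $s$, if moreover $\gamma>d/(2s+2d)$, the Gaussian model reduces to $M$ equations that depend on the weights only through their Gram matrix.

The case $M=1$ of the first statement extends Nussbaum's theorem to every dimension and every $s>d/2$.

The main tool is Proposition A.1, which exchanges one observation for a Gaussian one. The observations already exchanged provide smoothing, as in the Wasserstein central limit theorem of Zhai (2018). The difference between two laws is represented by a velocity field, as in Otto and Villani (2000) and Bonis (2020). The new points are to build this field scale by scale and to apply it to Bayes risks. The localization scheme is that of Nussbaum (1996), and the lower bound develops the idea of Brown and Zhang (1998). All proofs are in Appendix A.

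## 2. Setting of the study

### 2.1. Mixture-model with varying mixing-weights

Let $Y_1,\dots,Y_n$ be independent random variables in $[0,1]^d$ with densities
$$f_i=\sum_{l=1}^M\omega_l(i)\,p_l .$$
The probability vectors $\omega(i)\in\mathbb R^M$ are known and $\vec p=(p_1,\dots,p_M)$ is unknown. We write $\bar\omega=n^{-1}\sum_i\omega(i)$ and $\Gamma_n=n^{-1}\sum_i\omega(i)\omega(i)^\top$. The smallest eigenvalue of $\Gamma_n$ is $k_n$.

**Assumption 2.1.** We always have $nk_n\ge6$. In asymptotic statements, $nk_n\to\infty$.

The matrix $\Gamma_n-\bar\omega\bar\omega^\top$ annihilates $\mathbf 1=(1,\dots,1)$. Let $v_1,\dots,v_{M-1}$ be an orthonormal basis of $\mathbf 1^\perp$ made of its eigenvectors. We define the *pooled density* $g_0$, the *contrasts* $g_a$ and their coefficients by
$$g_0=\bar\omega\cdot\vec p,\quad x_{i0}=1,\qquad g_a=v_a\cdot\vec p,\quad x_{ia}=v_a\cdot(\omega(i)-\bar\omega)\quad(1\le a<M).$$
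Then $f_i=\sum_{a=0}^{M-1}x_{ia}g_a$, and $\sum_ix_{ia}x_{ia'}=0$ for $a\ne a'$. For $0\le a<M$, put
$$\lambda_a=\sum_{i=1}^nx_{ia}^2,\qquad \varepsilon_a=\max_i|x_{ia}|,\qquad n_a=\lambda_a/\varepsilon_a^2 .$$
Thus $\lambda_a$ measures the information on $g_a$, and $n_a$ is the effective number of observations that share this information.

We have $x_{ia}=w_a\cdot\omega(i)$, where $w_0=\mathbf 1$ and $w_a=v_a-(v_a\cdot\bar\omega)\mathbf 1$. Since $|w_a|\ge1$ and $\varepsilon_a\le\sqrt2$,
$$nk_n\le\lambda_a\le2n_a\le2n. \tag{1}$$

Let $r$ be the largest integer smaller than $s$. The Hölder norm $\|h\|_{C^s}$ is the sum of the supremum norms of the derivatives of $h$ of order at most $r$ and of the $(s-r)$-Hölder seminorms of those of order $r$. We fix $0<s\le s_0$, $L>0$ and $0<\eta<1$. The parameter set is
$$\Theta=\Big\{\vec p:\ \int p_l=1,\ p_l\ge\eta,\ \|p_l-1\|_{C^s}\le L\ \text{ for all } l,\quad \|g_0-1\|_{C^{s_0}}\le L\Big\}.$$
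The last constraint is redundant when $s_0=s$. We set $s_a=s$ for $a\ge1$ and $R=1+L$. Then each $g_a$ is bounded in $C^{s_a}$, and $\eta\le f_i\le R$.

Unless stated otherwise, the positive constants $c$ and $C$ depend only on $M,d,s,s_0,L,\eta$, and may change from line to line.

### 2.2. Comparison of experiments

Let $\mathcal A=(P_\theta)$ and $\mathcal B=(Q_\theta)$ be two experiments with the same parameter set. Their deficiency and Le Cam distance are
$$\delta(\mathcal A,\mathcal B)=\inf_K\sup_\theta\|KP_\theta-Q_\theta\|_{TV},\qquad \Delta(\mathcal A,\mathcal B)=\max\{\delta(\mathcal A,\mathcal B),\delta(\mathcal B,\mathcal A)\}.$$
Here $K$ ranges over Markov kernels and $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$. Two sequences of experiments are asymptotically equivalent if $\Delta\to0$.

We denote by $\mathcal E_n$ the experiment generated by $Y_1,\dots,Y_n$ for $\vec p\in\Theta$. We compare it with the experiment $\mathcal G_n$ in which one observes
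$$dZ_i(y)=2\sqrt{f_i(y)}\,dy+dW_i(y),\qquad 1\le i\le n, \tag{2}$$
where the $W_i$ are independent white noises on $[0,1]^d$. Equations with the same weight vector can be averaged without loss. For $M=1$ this gives the usual model $dZ=2\sqrt{p_1}\,dy+n^{-1/2}dW$.

We use the following classical facts (Le Cam, 1964; Torgersen, 1991). All our experiments are dominated and have Polish sample spaces.

- **(F1)** The *Bayes value* of a decision problem is the largest achievable expected gain. The deficiency $\delta(\mathcal A,\mathcal B)$ is the supremum of the Bayes value in $\mathcal B$ minus the Bayes value in $\mathcal A$, over finitely supported priors and gains in $[0,1]$. Finite action sets suffice.
- **(F2)** $\Delta(\mathcal A\otimes\mathcal C,\mathcal B\otimes\mathcal C)\le\Delta(\mathcal A,\mathcal B)$.
- **(F3)** For two product experiments on the same sample spaces, $\Delta\le\sup_\theta(\sum_iH_i^2)^{1/2}$, where $H_i$ is the Hellinger distance between the $i$th factors. For two white noise observations, $H_i$ is at most the $\mathbb L_2$-distance between the drifts.
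- **(F4)** A Gaussian shift whose mean is linear in the parameter is determined, up to equivalence, by its Fisher information form. These forms add under products.

### 2.3. Multiresolution setting

Let $V_j$ be the space of functions that are polynomials of degree at most $\lfloor s_0\rfloor$ on each dyadic cube of side $2^{-j}$. Let $\Pi_j$ be the orthogonal projection on $V_j$, with $\Pi_{-1}=0$. Rescaling a basis of $V_0$ to each cube gives an orthonormal basis $\mathcal B_j$ of $V_j$. It has at most $C2^{jd}$ elements and satisfies $\sum_{\phi\in\mathcal B_j}|\phi|\le C2^{jd/2}$. By scaling and Taylor's formula,
$$\|\Pi_jh\|_\infty\le C\|h\|_\infty,\qquad\|h-\Pi_jh\|_\infty\le C2^{-js_a}\|h\|_{C^{s_a}}. \tag{3}$$

## 3. Gaussian approximation of the mixture-model

### 3.1. Arbitrary mixing-weights

For $0\le a<M$, define
$$\beta_a=\begin{cases}\varepsilon_a\,\lambda_a^{-(2s_a-d)/(4s_a+2d)}\,(\ln n_a)^3&\text{if }s_a\ge d/2,\\[2pt] \lambda_a^{1/2}\,n_a^{-s_a/d}&\text{if }s_a<d/2.\end{cases}$$

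**Theorem 3.1 (Upper bound).** *For every array of weights satisfying Assumption 2.1,*
$$\Delta(\mathcal E_n,\mathcal G_n)\le C\sum_{a=0}^{M-1}\beta_a .$$

**Theorem 3.2 (Lower bound).** *Let Assumption 2.1 hold. Let $0\le a<M$, $\alpha\in\,]0,1]$ and $t>0$ be such that*
$$\sum_{i=1}^nx_{ia}^2\,\mathbf 1\{|x_{ia}|\ge t\}\ge\alpha\lambda_a .$$
*Then, for a constant $c_\alpha>0$ that also depends on $\alpha$,*
$$\delta(\mathcal E_n,\mathcal G_n)\ge c_\alpha\min\big\{1,\ \lambda_a^{1/2}(\lambda_a/t^2)^{-s_a/d}\big\}.$$

The choice $a=0$, $t=\alpha=1$ shows that equivalence always requires $s_0>d/2$. When the components are that smooth too, nothing more is needed.

**Corollary 3.1.** *Let $s_0=s$ and $nk_n\to\infty$. Then $\mathcal E_n$ and $\mathcal G_n$ are asymptotically equivalent if and only if $s>d/2$. In that case,*
$$\Delta(\mathcal E_n,\mathcal G_n)\le C\,(nk_n)^{-(2s-d)/(4s+2d)}\ln^3(nk_n).$$

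For $M=d=1$, this exponent is the one in the lower bound of Ray and Schmidt-Hieber (2018).

For rough contrasts, the two theorems give conditions that resemble those of the central limit theorem.

**Corollary 3.2.** *Let $s<d/2<s_0$ and $nk_n\to\infty$. Put $\sigma_a^2=\lambda_a^{1-d/(2s)}$.*

1. *Equivalence holds if $\max_i|x_{ia}|=o(\sigma_a)$ for every $a\ge1$.*
2. *Equivalence implies $\lambda_a^{-1}\sum_ix_{ia}^2\,\mathbf 1\{|x_{ia}|\ge\epsilon\sigma_a\}\to0$ for every $a\ge1$ and $\epsilon>0$.*

The finest details of $g_a$ that affect the data live on a grid of about $\lambda_a^{d/(2s)}$ cells, and $\sigma_a^2$ is the information carried by one cell. Both conditions ask that this information be spread over many observations.

### 3.2. Nearly constant mixing-weights

We now consider models that are ill-conditioned because the weights vary little.

**Assumption 3.1.** We have $M\ge2$ and $\max_i|\omega(i)-\bar\omega|^2\le A_0k_n$ for a fixed $A_0$.

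**Remark 3.1.** The simplest example has $M=2$, with half of the weight vectors equal to $(\frac12+\epsilon_n,\frac12-\epsilon_n)$ and half equal to $(\frac12-\epsilon_n,\frac12+\epsilon_n)$. Then $k_n=2\epsilon_n^2$ and $A_0=1$.

In this subsection, constants may also depend on $A_0$.

**Corollary 3.3.** *Let Assumptions 2.1 and 3.1 hold, and let $s_0>d/2$. If $s<d/2$, then*
$$c\min\Big\{1,\sqrt{k_nn^{1-2s/d}}\Big\}\le\Delta(\mathcal E_n,\mathcal G_n)\le C\sqrt{k_nn^{1-2s/d}}+Cn^{-(2s_0-d)/(4s_0+2d)}\ln^3n,$$
*so that equivalence holds if and only if $k_n=o(n^{2s/d-1})$.*

*If $k_n\asymp n^{-\gamma}$ with $0<\gamma<1$, then for any $s\le s_0$ equivalence holds if and only if $s>(1-\gamma)d/2$.*

Thus any positive smoothness of the components suffices when the model is ill-conditioned enough.

**Remark 3.2.** The eigenvalue $k_n$ alone does not determine the threshold. Take $m$ weight vectors equal to $(0,1)$ and $n-m$ equal to $(1,0)$, with $m\to\infty$ and $m=o(n)$. Then $k_n=m/n\to0$. However, Theorem 3.2 with $a=1$, $t=1$ and $\alpha=1/2$ excludes equivalence for every $s\le d/2$.

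Finally, let $\mathcal H_n$ be the experiment given by the $M$ equations
$$dZ_0=2\sqrt{g_0}\,dy+n^{-1/2}dW_0,\qquad dZ_a=\frac{g_a}{\sqrt{g_0}}\,dy+\lambda_a^{-1/2}dW_a\quad(1\le a<M),$$
with independent white noises. Since $\bar\omega=\Gamma_n\mathbf 1$, it depends on the weights only through $\Gamma_n$.

**Theorem 3.3 (Reduction to the Gram matrix).** *Under Assumptions 2.1 and 3.1,*
$$\Delta(\mathcal E_n,\mathcal H_n)\le C\sum_{a=0}^{M-1}\beta_a+C\big\{k_n(nk_n)^{d/(2s+d)}\ln n\big\}^{1/2}.$$

For $k_n\asymp n^{-\gamma}$, the last term tends to zero when $\gamma>d/(2s+2d)$.

## 4. Conclusion

When the bound of Theorem 3.1 tends to zero, all Bayes and minimax risks with uniformly bounded loss agree asymptotically in the mixture-model and in (2). This holds over any subset of $\Theta$, so it covers exact constants and adaptation as well as rates. By (F2), it also holds for two independent samples, even with different weights.

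Theorem 3.3 makes precise the comparison with inverse problems in Autin and Pouet (2014). In its range of validity, each contrast is observed at a noise level of order $(nk_n)^{-1/2}$ that is the same at all frequencies. This is why $k_n$ changes the sample size in their rate and leaves the exponent unchanged.

Some questions remain. We assume that the components are Hölder and bounded away from zero, whereas the homogeneity test of Autin and Pouet needs smoothness only for the differences between the two samples. For arbitrary weights there is a gap between the two conditions of Corollary 3.2, and at $s=d/2$ our bounds differ by a logarithmic factor even under Assumption 3.1. Lastly, our Markov kernels come from (F1) and are not explicit.

## Appendix A. Proofs of theorems

Let $U$ be a random vector in a Euclidean space $H$, with finite Laplace transform. We denote by $\mathcal N(U)$ the exponential family whose densities with respect to the law of $U$ are $e^{\theta\cdot z}/\mathbb Ee^{\theta\cdot U}$. If $U$ and $U'$ are independent, then $\mathcal N(U)\otimes\mathcal N(U')$ is equivalent to $\mathcal N(U+U')$, by sufficiency.

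**Proposition A.1.** *Let $H=H_0\oplus\dots\oplus H_J$ be an orthogonal decomposition with projections $P_j$, and let $D_j=\dim(H_0\oplus\dots\oplus H_j)$. Let $X$, $G$ and $\xi$ be independent random vectors such that*

- *$X$ is centered, $\operatorname{Cov}X\preceq B\,\mathrm{Id}$ and $|X|^2\le m/4$ almost surely,*
- *$G\sim N(0,\operatorname{Cov}X)$ and $\xi\sim N(0,m\,\mathrm{Id})$.*

*Let $t_0,\dots,t_J\ge0$ have sum $t\le B$. On the set of $\theta$ such that $|\theta\cdot P_jX|\le t_j$ almost surely for all $j$,*
$$\Delta\big(\mathcal N(\xi+X),\mathcal N(\xi+G)\big)\le C\Big(\frac{t^2}{\sqrt m}+\frac1m\sum_{j=0}^Jt_j\sqrt{D_j}\Big), \tag{4}$$
*where $C$ depends only on $B$.*

In (4), the size $t_j$ of the parameter at scale $j$ is multiplied only by the root of the dimension up to that scale. The dimension of $H$ may be much larger.

### A.1. Proof of Proposition A.1

*First step: a velocity field.* Let $\mu$ be the law of $\xi$. The law of $x+\xi$ has density
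$$E_x(z)=\exp\big(x\cdot z/m-|x|^2/(2m)\big)$$
with respect to $\mu$. Put $A_{j,u}=P_0+\dots+P_{j-1}+uP_j$ for $0\le u\le1$. For $U\in\{X,G\}$, define
$$V_U(z)=\sum_{j=0}^J\int_0^1\mathbb E\big[E_{A_{j,u}U}(z)\,P_jU\big]\,du .$$
Let $\varphi$ be a smooth function such that $\varphi$ and $\nabla\varphi$ grow at most exponentially. We join $0$ to $U$ by the broken line that adds $P_0U,\dots,P_JU$ in this order. This gives
$$\mathbb E\varphi(\xi+U)-\mathbb E\varphi(\xi)=\sum_j\int_0^1\mathbb E\big[\nabla\varphi(\xi+A_{j,u}U)\cdot P_jU\big]du=\int\nabla\varphi\cdot V_U\,d\mu. \tag{5}$$

*Second step: interpolation of Bayes values.* For $0\le\tau\le1$, let $\mu_\tau$ be the mixture of the laws of $\xi+X$ and $\xi+G$ with weights $\tau$ and $1-\tau$. The exponential family generated by $\mu_\tau$ has likelihoods
$$L_{\tau,\theta}(z)=\frac{e^{\theta\cdot z-m|\theta|^2/2}}{\Lambda_\tau(\theta)},\qquad\Lambda_\tau(\theta)=\tau\,\mathbb Ee^{\theta\cdot X}+(1-\tau)\,\mathbb Ee^{\theta\cdot G}.$$
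Since $X$ and $G$ are centered, $1\le\Lambda_\tau\le1+Ct^2$.

Fix a finitely supported prior $\pi$, a finite set of actions $e$ and a gain $w(e,\theta)\in[0,1]$. The Bayes value is $\int\max_e\sum_\theta\pi_\theta w(e,\theta)L_{\tau,\theta}\,d\mu_\tau$. As $q\to\infty$, the maximum is the uniform limit of
$$\Phi(L)=q^{-1}\ln\sum_e\exp\Big(q\sum_\theta\pi_\theta w(e,\theta)L_\theta\Big).$$
The derivatives $\Phi_\theta=\partial\Phi/\partial L_\theta$ lie in $[0,\pi_\theta]$. Put $\Psi(\tau)=\int\Phi(L_\tau)\,d\mu_\tau$. By (F1), it suffices to bound $|\Psi'(\tau)|$ by the right-hand side of (4).

We apply (5) to $\varphi=\Phi(L_\tau)$, whose gradient is $\sum_\theta\Phi_\theta(L_\tau)L_{\tau,\theta}\,\theta$. This gives
$$\Psi'(\tau)=\sum_\theta\int\Phi_\theta(L_\tau)\,L_{\tau,\theta}\Big[\theta\cdot(V_X-V_G)-\frac{\Lambda_1(\theta)-\Lambda_0(\theta)}{\Lambda_\tau(\theta)}\,\frac{d\mu_\tau}{d\mu}\Big]d\mu .$$
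The measure $\Lambda_\tau L_{\tau,\theta}\,\mu$ is the law of $\xi+m\theta$, and $E_x(z+m\theta)=e^{\theta\cdot x}E_x(z)$. We therefore introduce
$$F_U=\theta\cdot V_U(\xi+m\theta)=\sum_j\int_0^1\mathbb E\big[(\theta\cdot P_jU)\,e^{\theta\cdot A_{j,u}U}E_{A_{j,u}U}(\xi)\,\big|\,\xi\big]du$$
and $K_U=\mathbb E[e^{\theta\cdot U}E_U(\xi)\mid\xi]$. With this notation,
$$|\Psi'(\tau)|\le\max_\theta\,\mathbb E\Big|F_X-F_G-\frac{\Lambda_1-\Lambda_0}{\Lambda_\tau}\big(\tau K_X+(1-\tau)K_G\big)\Big| .$$
We have $\mathbb EF_U=\mathbb Ee^{\theta\cdot U}-1$ and $\mathbb EK_U=\mathbb Ee^{\theta\cdot U}$. Hence the variable inside the absolute value is centered. Writing $\operatorname{sd}$ for the standard deviation, we obtain
$$|\Psi'(\tau)|\le\max_\theta\Big\{\operatorname{sd}(F_X-F_G)+Ct^2\max_U\operatorname{sd}(K_U)\Big\}. \tag{6}$$

*Third step: variance bounds.* Let $x=A_{j,u}U$, and let $\rho$ be either $e^{\theta\cdot x}$ or $(\theta\cdot P_jU)e^{\theta\cdot x}$. Let $(\rho',x')$ be an independent copy of $(\rho,x)$, and put $y=x\cdot x'/m$. For fixed $x$ and $x'$ we have $\int E_xE_{x'}\,d\mu=e^y$. It follows that
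$$\mathbb E[\rho E_x(\xi)\mid\xi]=\mathbb E\rho+\frac{\mathbb E[\rho x]\cdot\xi}m+\mathcal R,\qquad\mathbb E\mathcal R^2=\mathbb E[\rho\rho'(e^y-1-y)]\le\mathbb E\big[|\rho\rho'|\,y^2e^{|y|}\big]. \tag{7}$$
The matrix $\operatorname{Cov}x$ has rank at most $D_j$, norm at most $B$ and trace at most $m/4$. Thus
$$\mathbb Ey^2=m^{-2}\operatorname{tr}\big((\operatorname{Cov}x)^2\big)\le C\min\{D_j/m^2,\ 1/m\}.$$

We claim that $\mathbb E\mathcal R^2\le C\,\mathbb Ey^2$ for the first choice of $\rho$, and $\mathbb E\mathcal R^2\le Ct_j^2\,\mathbb Ey^2$ for the second. For $U=X$ this follows from $|y|\le1/4$, $|\theta\cdot x|\le t$ and $|\theta\cdot P_jX|\le t_j$.

For $U=G$, Hölder's inequality bounds $\mathbb E\mathcal R^2$ by $\|\rho\|_4^2\,\|y\|_8^2\,\|e^{|y|}\|_2$. We bound the three factors in turn.

- The Gaussian variables $\theta\cdot x$ and $\theta\cdot P_jG$ have standard deviations at most $t$ and $t_j$. So $\|\rho\|_4\le C$ for the first choice of $\rho$, and $\|\rho\|_4\le Ct_j$ for the second.
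- Since $y$ is a Gaussian polynomial of degree two, $\|y\|_8\le C\|y\|_2$.
- If $\chi_1,\chi_2,\dots$ are the eigenvalues of $\operatorname{Cov}x$, then $\mathbb Ee^{2|y|}\le2\prod_l(1-4\chi_l^2/m^2)^{-1/2}\le3$.

This proves the claim.

We first apply (7) with $x=U$ and $\rho=e^{\theta\cdot U}$. Since $|\mathbb E[\rho x]|\le\sqrt B\,\|\rho\|_2\le C$, we get $\operatorname{sd}(K_U)\le C/\sqrt m$.

We next apply (7) to the term $(j,u)$ of $F_X-F_G$. The remainders contribute at most $Ct_j\sqrt{D_j}/m$ to the standard deviation. In the linear part, the vector $\mathbb E[(\theta\cdot P_jU)x]$ is the same for $U=X$ and $U=G$, so it cancels. What remains satisfies
$$\big|\mathbb E[(\theta\cdot P_jU)(e^{\theta\cdot x}-1)x]\big|\le\sqrt B\,\big\|(\theta\cdot P_jU)(e^{\theta\cdot x}-1)\big\|_2\le Ct_jt,$$
and contributes at most $Ct_jt/\sqrt m$. Summing over $j$ and inserting these bounds in (6) proves (4). $\square$

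### A.2. Proof of Theorem 3.1

Let $\mathsf E_i$ and $\mathsf G_i$ be the experiments generated by $Y_i$ and by the $i$th equation of (2). Put $\ell_a=\ln n_a$, which is at least 1 by (1), and
$$r_a=(\ell_a/\lambda_a)^{s_a/(2s_a+d)}.$$
For $\vec p^{\,0}\in\Theta$ and a constant $C_1$, define the neighborhood
$$\Theta(\vec p^{\,0})=\{\vec p\in\Theta:\ \|g_a-g_a^0\|_\infty\le C_1r_a\text{ for all }a\}.$$
The theorem follows from two propositions. Proposition A.2 proves the bound on each neighborhood, and Proposition A.3 finds a neighborhood from half of the data.

**Proposition A.2.** *Let $I\subset\{1,\dots,n\}$ and $\vec p^{\,0}\in\Theta$. On $\Theta(\vec p^{\,0})$,*
$$\Delta\Big(\bigotimes_{i\in I}\mathsf E_i,\bigotimes_{i\in I}\mathsf G_i\Big)\le C\sum_a\beta_a,$$
*where $C$ also depends on $C_1$.*

**Proof.** Put $h_a=g_a-g_a^0$ and $u_i=f_i-f_i^0=\sum_ax_{ia}h_a$. These functions have integral zero. Define
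$$e_{aj}=\min\{r_a,2^{-js_a}\},\qquad t_{ij}=\sum_a|x_{ia}|e_{aj},\qquad t_i=\sum_{j\ge0}t_{ij}\le C .$$
By (3),
$$\|(\Pi_j-\Pi_{j-1})u_i\|_\infty+\|u_i-\Pi_ju_i\|_\infty\le Ct_{ij},\qquad\|u_i\|_\infty\le Ct_{i0}. \tag{8}$$

*Ordering the observations.* Write $x_i=(x_{ia})_a\in\mathbb R^M$. Take any $i$ of these vectors, let $S$ be the sum of the corresponding matrices $xx^\top$, and let $S^+$ be its pseudo-inverse. The numbers $x^\top S^+x$ add up to $\operatorname{rank}S\le M$. Hence one of the vectors satisfies $xx^\top\preceq(M/i)S$. We give it the label $i$, remove it and repeat, starting from $i=|I|$. This relabels $I$ as $\{1,\dots,|I|\}$ in such a way that
$$\sum_{i'<i}x_{i'}x_{i'}^\top\succeq\frac i{2M}\,x_ix_i^\top\qquad(i\ge2M). \tag{9}$$
Fix an integer $K\ge2M$, to be chosen large below. For $J\ge0$ and $j\ge0$, put
$$I_J=\{i\in I:K2^{Jd}<i\le K2^{(J+1)d}\},\qquad T_{Jj}=\Big(\sum_{i\le K2^{(J+1)d}}t_{ij}^2\Big)^{1/2}.$$
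By the definition of $\varepsilon_a$ and $n_a$,
$$T_{Jj}\le C\sum_a\varepsilon_ae_{aj}\,(2^{Jd}\wedge n_a)^{1/2}. \tag{10}$$

*Preliminary replacements.* We use three auxiliary experiments:

- $\mathsf L_i$ is a white noise observation with drift $u_i/\sqrt{f_i^0}$,
- $\mathsf L_{i,J}$ is a white noise observation with drift $\Pi_Ju_i/\sqrt{f_i^0}$,
- $\mathsf E_{i,J}$ is one observation with density proportional to $f_i^0\exp(\Pi_Ju_i/f_i^0)$.

Since $\int\Pi_Ju_i=0$, the last density equals $f_i^0+\Pi_Ju_i+O(t_i^2)$ uniformly. By (8), the Hellinger distance between $\mathsf E_i$ and $\mathsf E_{i,J}$ is at most $C(t_{iJ}+t_i^2)$. Between $\mathsf L_i$ and $\mathsf L_{i,J}$ it is at most $Ct_{iJ}$. After subtracting the known drift $2\sqrt{f_i^0}$ from $\mathsf G_i$, the Hellinger distance between $\mathsf G_i$ and $\mathsf L_i$ is at most $Ct_i^2$.

For $i\le K$, both $\mathsf E_i$ and $\mathsf L_i$ are within $Ct_{i0}$ of an experiment that does not depend on the parameter. We replace these $\mathsf E_i$ by $\mathsf L_i$, at a total cost $CT_{00}$. Then, simultaneously for all $J$ and all $i\in I_J$, we replace $\mathsf E_i$ by $\mathsf E_{i,J}$. By (F3), this costs at most $C(\sum_it_i^4)^{1/2}+C\sum_JT_{JJ}$.

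*Replacement of a block.* We treat the nonempty blocks $I_J$ in increasing order. When we reach $I_J$, all earlier factors are of the form $\mathsf L_{i'}$. We replace them by $\mathsf L_{i',J}$, at cost $CT_{JJ}$. We then exchange $\mathsf E_{i,J}$ for $\mathsf L_{i,J}$, for each $i\in I_J$ in increasing order, as follows.

Let $H$ be the space of functions in $V_J$ with integral zero, with the $\mathbb L_2$ inner product. Decompose it by the projections $P_j=\Pi_j-\Pi_{j-1}$. For $Y$ with density $f_i^0$, define $X\in H$ by
$$\theta\cdot X=\theta(Y)/f_i^0(Y)\quad\text{for all }\theta\in H .$$
This vector is centered and satisfies $|X|^2\le C2^{Jd}$. Its covariance form is $\int\theta^2/f_i^0\le\eta^{-1}\|\theta\|_2^2$. With the parameter $\theta=\Pi_Ju_i$, the experiments $\mathsf E_{i,J}$ and $\mathsf L_{i,J}$ are equivalent to $\mathcal N(X)$ and $\mathcal N(G)$ respectively.

The product $\bigotimes_{i'<i}\mathsf L_{i',J}$ is a Gaussian shift with parameter $(\Pi_Jh_a)_a\in H^M$. By (9), its information form satisfies, on the whole of $H^M$,
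$$\sum_{i'<i}\int\frac{(\Pi_Ju_{i'})^2}{f^0_{i'}}\ge m\,\|\Pi_Ju_i\|_2^2,\qquad m=\frac i{2MR}.$$
By (F4), this product is equivalent to the product of $\mathcal N(\xi)$, where $\xi\sim N(0,m\,\mathrm{Id})$, and another Gaussian shift. We choose $K$ so large that $|X|^2\le m/4$ whenever $i>K2^{Jd}$. Proposition A.1, (8) and (F2) show that the exchange costs at most
$$C\Big(t_i^2\,i^{-1/2}+i^{-1}\sum_{j\le J}2^{jd/2}t_{ij}\Big).$$
At the end of the block, we replace every $\mathsf L_{i,J}$ by $\mathsf L_i$, again at cost $CT_{JJ}$. After the last block, we replace all the $\mathsf L_i$ by $\mathsf G_i$, at cost $C(\sum_it_i^4)^{1/2}$.

*Total cost.* The Cauchy–Schwarz inequality gives $\sum_{i\in I_J}i^{-1}t_{ij}\le C2^{-Jd/2}T_{Jj}$. The total cost is therefore at most a constant times
$$\Big(\sum_it_i^4\Big)^{1/2}+\sum_it_i^2\,i^{-1/2}+\sum_{j\ge0}\sum_{J\ge j}2^{(j-J)d/2}\,T_{Jj}. \tag{11}$$
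We have $\sum_ix_{ia}^4\le\varepsilon_a^2\lambda_a$. Splitting the sum at $i=n_a$ gives $\sum_ix_{ia}^2i^{-1/2}\le3\varepsilon_a\sqrt{\lambda_a}$. Also, $\sum_je_{aj}\le Cr_a\ell_a$ by (1). Using (10) and summing over $J$, we bound (11) by $C\sum_a\varepsilon_a(S_a+S_a')$, where
$$S_a=\sqrt{\lambda_a}\,r_a^2\ell_a^2\le\lambda_a^{-(2s_a-d)/(4s_a+2d)}\ell_a^3,$$
$$S_a'=\sum_{j\ge0}e_{aj}\,(2^{jd}\wedge n_a)^{1/2}\big(1+\ln_+(n_a2^{-jd})\big).$$
There are three cases.

- If $s_a>d/2$, then $S_a'\le Cr_a^{1-d/(2s_a)}\ell_a\le C\lambda_a^{-(2s_a-d)/(4s_a+2d)}\ell_a^{3/2}$.
- If $s_a=d/2$, then $S'_a\le C\ell_a^2$.
- If $s_a<d/2$, we use $e_{aj}\le2^{-js_a}$. The resulting series decays geometrically on both sides of $2^{jd}=n_a$, so $S_a'\le Cn_a^{1/2-s_a/d}$. The same bound holds for $S_a$, because $\lambda_a\le2n_a$ and $(d-2s_a)/(4s_a+2d)<1/2-s_a/d$.

In each case $\varepsilon_a(S_a+S_a')\le C\beta_a$. $\square$

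**Proposition A.3.** *Suppose that $\max_a\beta_a\le1$. There exist a constant $C_1$ and a partition $\{1,\dots,n\}=I'\cup I''$ with the following property. For $I\in\{I',I''\}$, each of the experiments $\bigotimes_{i\in I}\mathsf E_i$ and $\bigotimes_{i\in I}\mathsf G_i$ admits an estimator $\hat p$, with finitely many values in $\Theta$, such that*
$$\sup_{\vec p\in\Theta}\mathbb P_{\vec p}\big(\vec p\notin\Theta(\hat p)\big)\le\sum_an_a^{-1}.$$

**Proof.** We use the rounding argument of Beck and Fiala (1981). The polytope
$$\Big\{z\in[0,1]^n:\ \sum_iz_i\,x_ix_i^\top=\tfrac12\sum_ix_ix_i^\top\Big\}$$
is nonempty. Any of its extreme points has at most $M^2$ coordinates outside $\{0,1\}$. Take such a point, let $I'=\{i:z_i=1\}$, and let $I''$ be the complement. For either set $I$, the entries of $\sum_{i\in I}x_ix_i^\top-\frac12\operatorname{diag}(\lambda_a)$ are at most $2M^2$ in absolute value. Hence, on $\Theta$,
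$$\Big\|\frac2{\lambda_a}\sum_{i\in I}x_{ia}f_i-g_a\Big\|_\infty\le\frac C{\lambda_a}. \tag{12}$$

Indices with $r_a>1$ impose no constraint once $C_1$ is large, so we ignore them. For the other indices, let $j_a\ge0$ be the smallest integer with $2^{-j_as_a}\le r_a$, and put $b_a=\sqrt{\ell_a/\lambda_a}$. Since $2^{j_ad/2}b_a\le Cr_a$, it suffices by (3) to ensure that
$$\Big|\int(g_a-\hat g_a)\phi\Big|\le Cb_a\qquad\text{for all }\phi\in\mathcal B_{j_a}. \tag{13}$$
We choose $\hat p$ in a finite $n^{-1}$-net $\Theta'\subset\Theta$ for the supremum norm.

*The mixture experiment.* The statistic $2\lambda_a^{-1}\sum_{i\in I}x_{ia}\phi(Y_i)$ has variance at most $C/\lambda_a$. Its summands are bounded by $C2^{j_ad/2}/\lambda_a\le C(\lambda_a\ell_a)^{-1/2}$, and there are at most $Cn_a$ functions $\phi\in\mathcal B_{j_a}$. By Bernstein's inequality and (12), with probability at least $1-1/n_a$ all these statistics are within $Cb_a$ of $\int g_a\phi$.

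We take for $\hat p$ the first element of $\Theta'$ whose coefficients satisfy the same inequalities for all $a$, with a larger constant. If there is none, we take an arbitrary element. On the above events such an element exists, and it satisfies (13).

*The Gaussian experiment.* Here the drift is not linear in the parameter. We remove the square root by means of the identity $(\sqrt f+\sqrt{f'})(\sqrt f-\sqrt{f'})=f-f'$.

For each $a'$, let $\mathcal S_{a'}$ be a $\lambda_{a'}^{-1/2}$-net of $\{g_{a'}:\vec p\in\Theta\}$ in supremum norm, of minimal cardinality. For $g^*\in\mathcal S=\prod_{a'}\mathcal S_{a'}$, let $f_i^*$ be the function $\sum_{a'}x_{ia'}g_{a'}^*$ clipped to $[\eta,R]$. For $\vec p\,'\in\Theta$, define
$$N_{a,\phi,g^*}(\vec p\,')=\frac1{\lambda_a}\sum_{i\in I}x_{ia}\int\phi\sqrt{f_i^*}\,\Big(dZ_i-2\sqrt{f_i'}\,dy\Big).$$
At the true parameter, this is a centered Gaussian process in $g^*$ with variance at most $R/\lambda_a$. Its increments have standard deviation at most $C\lambda_a^{-1/2}\sum_{a'}\varepsilon_{a'}\|g_{a'}^*-g_{a'}^{**}\|_\infty$.

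The logarithm of the covering number of a $C^s$-ball at radius $u$ is at most $Cu^{-d/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Dudley's entropy bound gives
$$\sqrt{\lambda_a}\;\mathbb E\max_{g^*}|N_{a,\phi,g^*}(\vec p)|\le C+C\sum_{a'}\int_0^C\min\big\{(\varepsilon_{a'}/u)^{d/(2s_{a'})},\ \lambda_{a'}^{d/(4s_{a'})}\big\}\,du .$$
The integral is at most $C$ if $s_{a'}>d/2$, at most $C\varepsilon_{a'}\ell_{a'}$ if $s_{a'}=d/2$, and at most $C\beta_{a'}^{d/(2s_{a'})}$ if $s_{a'}<d/2$. Since $\beta_{a'}\le1$, it is bounded in all three cases. Gaussian concentration and a union bound over $\phi$ now give, with probability at least $1-1/n_a$,
$$\max_{\phi\in\mathcal B_{j_a}}\max_{g^*\in\mathcal S}|N_{a,\phi,g^*}(\vec p)|\le Cb_a .$$

As before, let $\hat p$ be the first element of $\Theta'$ that satisfies these inequalities for all $a$, with a larger constant. On the above events, the point of $\Theta'$ nearest to $\vec p$ qualifies. By subtraction,
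$$\Big|\frac2{\lambda_a}\sum_{i\in I}x_{ia}\int\phi\sqrt{f_i^*}\Big(\sqrt{f_i}-\sqrt{\hat f_i}\Big)\Big|\le Cb_a\qquad\text{for all }g^*\in\mathcal S .$$
We use this twice, with the points of $\mathcal S$ that approximate $\vec p$ and $\hat p$. Replacing $f_i^*$ by $f_i$ in the first case, or by $\hat f_i$ in the second, changes the left-hand side by at most
$$\frac C{\lambda_a}\sum_i|x_{ia}|\sum_{a'}|x_{ia'}|\,\lambda_{a'}^{-1/2}\le C\lambda_a^{-1/2}.$$
Adding the two resulting inequalities and using (12) gives (13). $\square$

We now finish the proof of Theorem 3.1. We may assume that $\max_a\beta_a\le1$, since otherwise the bound is trivial.

Suppose that $\mathcal A$ and $\mathcal B$ are within distance $\beta$ on every neighborhood $\Theta(\vec p^{\,0})$, and that $\mathcal C$ admits an estimator as in Proposition A.3. We keep the observation from $\mathcal C$ and apply to the other factor the kernel attached to $\Theta(\hat p)$. This works in both directions and gives, on $\Theta$,
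$$\Delta(\mathcal A\otimes\mathcal C,\mathcal B\otimes\mathcal C)\le\beta+\sum_an_a^{-1}. \tag{14}$$
We apply (14) first with $\mathcal C=\bigotimes_{I'}\mathsf E_i$, to replace the factors indexed by $I''$. We apply it again with $\mathcal C=\bigotimes_{I''}\mathsf G_i$, to replace those indexed by $I'$. Since $n_a^{-1}\le C\beta_a$, Theorem 3.1 follows. $\square$

### A.3. Proof of Theorem 3.2

Write $x_i=x_{ia}$ and $\lambda=\lambda_a$. The hypothesis implies $\lambda\ge t^2$. The proof uses two large constants $T,A$ and two small constants $\tau,c_0$, all chosen at the end. The constants $C$ do not depend on them.

*The prior.* Divide $[0,1]^d$ into $Q$ equal cubes, with $A\lambda/t^2\le Q\le2^dA\lambda/t^2$. Let $\psi$ be a smooth function supported inside the unit cube, odd under a reflection of the cube, with $\int\psi^2=1$. Let $\psi_j$ be its copy on the $j$th cube, so that $\int\psi_j^2=1/Q$. Put
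$$\kappa=c_0\min\{1,\sqrt\lambda\,Q^{-s_a/d}\},\qquad b=\kappa/\sqrt\lambda\le\kappa,\qquad\vec p_\zeta=\mathbf 1+b\,w_a\sum_j\zeta_j\psi_j,$$
where the $\zeta_j$ are independent uniform signs. For small $c_0$ we have $\vec p_\zeta\in\Theta$, because $b\le c_0Q^{-s_a/d}$ and because $g_0=1$ when $a\ge1$. Moreover $f_i=1+bx_i\sum_j\zeta_j\psi_j$.

In both experiments the likelihood factorizes over the cubes. The signs are therefore independent under the posterior. Their posterior means are $\mu_j=\tanh U_j$, where $2U_j$ is the log-likelihood ratio of $\zeta_j=1$ against $\zeta_j=-1$.

*The decision problem.* The actions are the vectors $z\in\mathbb R^Q$ with $|z|_2\le1$ and $|z|_\infty\le T/\sqrt Q$. The gain is $\sin(\tau\,\zeta\cdot z)$. Let $\|\mu\|_*$ be the maximum of $\mu\cdot z$ over the actions. This norm is monotone in the $|\mu_j|$, and
$$\|\mu\|_*\le\min\{|\mu|_2,\ TQ^{-1/2}|\mu|_1\}.$$
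The posterior expected gain vanishes at $\mu=0$. Its derivative in $\mu_j$ is
$$\sin(\tau z_j)\ \mathbb E\cos\Big(\tau\sum_{j'\ne j}\zeta_{j'}z_{j'}\Big),$$
which differs from $\tau z_j$ by at most $2\tau^2|z_j|(1+|\mu|_2)$. We integrate along the segment from $0$ to $\mu$. In either experiment, the Bayes value $\mathcal V$ then satisfies
$$\big|\mathcal V-\tau\,\mathbb E\|\mu\|_*\big|\le2\tau^2\,\mathbb E\big[|\mu|_2(1+|\mu|_2)\big]. \tag{15}$$

*The Gaussian experiment.* Here $U_j=\sigma^2\zeta_j+\sigma\xi_j$, where the $\xi_j$ are independent standard normal variables and
$$\sigma^2=\sum_i\int\Big(\sqrt{1+bx_i\psi_j}-\sqrt{1-bx_i\psi_j}\Big)^2=\frac{\kappa^2}Q\big(1+O(\kappa^2)\big).$$
Since $|\tanh u-u|\le u^2$, we get $\mathbb E|\mu-\kappa Q^{-1/2}\xi|_2^2\le C\kappa^4$. In particular $\mathbb E|\mu|_2^2\le C\kappa^2$.

Let $\bar\xi_j$ be $\xi_j$ clipped to $[-T,T]$. As $Q\to\infty$, the vector $Q^{-1/2}\bar\xi$ is an admissible action with probability tending to one, and $Q^{-1}\xi\cdot\bar\xi\to\mathbb E\xi_1\bar\xi_1$. This limit tends to 1 as $T\to\infty$. So, for $T$ and then $A$ large enough in terms of $\alpha$,
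$$\mathbb E\|\mu\|_*\ge\kappa\,(1-\alpha/8-C\kappa). \tag{16}$$

*The mixture experiment.* Here $U_j=\sum_i\operatorname{artanh}(bx_i\psi_j(Y_i))$. Given $\zeta$, the summands are independent. The $i$th summand has

- mean at most $Cb^2x_i^2/Q$ in absolute value, because $\psi$ is odd,
- second moment at most $(1+C\kappa)\,b^2x_i^2/Q$,
- first absolute moment at most $Cb|x_i|/Q$.

In particular $\mathbb E|\mu|_2^2\le C\kappa^2$. Write $U=U'+U''$, where $U''$ collects the indices with $|x_i|\ge t$. Then
$$\mathbb E|U'|_2^2\le\kappa^2(1-\alpha+C\kappa),\qquad\mathbb E|U''|_1\le Cb\lambda/t\le C\kappa\sqrt{Q/A}.$$
Since $|\mu_j|\le|U_j|$, it follows that
$$\mathbb E\|\mu\|_*\le\kappa\,\big(1-\alpha/2+C\kappa+CT/\sqrt A\big). \tag{17}$$

By (15)–(17), the Bayes value in $\mathcal G_n$ exceeds the one in $\mathcal E_n$ by at least
$$\tau\kappa\,\big(3\alpha/8-C\kappa-C\tau-CT/\sqrt A\big).$$
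This is at least $\tau\kappa\alpha/8$ once $A$ is large and $\tau,c_0$ are small. The gain lies in $[-1,1]$, so (F1) gives $\delta(\mathcal E_n,\mathcal G_n)\ge\tau\kappa\alpha/16$. The definitions of $\kappa$ and $Q$ complete the proof. $\square$

### A.4. Proofs of the corollaries

*Corollary 3.1.* Necessity is Theorem 3.2 with $a=0$ and $t=\alpha=1$. For the upper bound, we have $\ln n_a=\ln\lambda_a+2\ln(1/\varepsilon_a)$ and $\varepsilon_a\le\sqrt2$. Hence $\varepsilon_a\ln^3n_a\le C\ln^3\lambda_a$. Theorem 3.1 and the inequality $\lambda_a\ge nk_n$ give the result.

*Corollary 3.2.* We have $\beta_0\to0$, and $\beta_a=(\varepsilon_a/\sigma_a)^{2s/d}$ for $a\ge1$. This proves the first statement. If the limit in the second statement fails, then the hypothesis of Theorem 3.2 holds along a subsequence, with $t=\epsilon\sigma_a$ and a fixed $\alpha$. Along that subsequence the deficiency is at least $c_\alpha\min\{1,\epsilon^{2s/d}\}$.

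*Corollary 3.3.* For $a\ge1$, Assumption 3.1 and (1) give
$$nk_n\le\lambda_a\le A_0nk_n,\qquad\varepsilon_a^2\le A_0k_n,\qquad n/A_0\le n_a\le n. \tag{18}$$
The upper bound follows from Theorem 3.1. The indices with $x_{ia}^2<k_n/2$ contribute at most $\lambda_a/2$ to $\lambda_a$. So Theorem 3.2 applies with $t^2=k_n/2$ and $\alpha=1/2$, and gives the lower bound. For the last statement it remains to consider $s\ge d/2$. In that case $\beta_a\le C\sqrt{k_n}\ln^3n\to0$ for $a\ge1$. $\square$

### A.5. Proof of Theorem 3.3

We may assume that $\max_a\beta_a\le1$. Put $\tilde g_0=2\sqrt{g_0}$, and $\tilde g_a=g_a/\sqrt{g_0}$ for $a\ge1$. Each $\tilde g_a$ is bounded in $C^{s_a}$. Let $\mathsf H_i$ be the experiment
$$dZ_i'=\sum_ax_{ia}\tilde g_a\,dy+dW_i .$$
The columns $(x_{ia})_i$ are orthogonal. Hence the processes $\lambda_a^{-1}\sum_ix_{ia}Z'_i$ are sufficient in $\bigotimes_i\mathsf H_i$, and they generate $\mathcal H_n$.

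The difference between the drifts of $\mathsf G_i$ and $\mathsf H_i$ is $\varrho(g_0,f_i-g_0)$, where
$$\varrho(g,z)=2\sqrt{g+z}-2\sqrt g-z/\sqrt g .$$
On the convex set where $g$ and $g+z$ lie in $[\eta,R]$, we have $|\partial_z\varrho|\le C|z|$ and $|\partial_g\varrho|\le Cz^2$. By (18), $|f_i-g_0|\le C\sqrt{k_n}$. On $\Theta(\vec p^{\,0})$, the difference between the drifts is therefore within $Ck_n\max_ar_a$ of its known value at $\vec p^{\,0}$. We subtract this known value and use (F3). For any $I$, the distance between $\bigotimes_I\mathsf G_i$ and $\bigotimes_I\mathsf H_i$ on $\Theta(\vec p^{\,0})$ is at most
$$C\sqrt n\,k_n\max_ar_a\le C\big\{k_n(nk_n)^{d/(2s+d)}\ln n\big\}^{1/2}. \tag{19}$$

Proposition A.3 also holds for $\bigotimes_I\mathsf H_i$, after enlarging $C_1$. Indeed, for $I\in\{I',I''\}$, the Gaussian statistic $2\lambda_a^{-1}\sum_{i\in I}x_{ia}\int\phi\,dZ_i'$ estimates $\int\tilde g_a\phi$ with bias and variance at most $C/\lambda_a$. The selection rule used for the mixture experiment then recovers each $\tilde g_a$ within $Cr_a$ in supremum norm, with the required probability. It thus recovers each $g_a$ within $C(r_a+r_0)$, and $r_0\le Cr_a$ by (18).

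Two applications of (14) bound $\Delta(\mathcal G_n,\mathcal H_n)$ by a constant times the right-hand side of (19), since $\sum_an_a^{-1}\le C/n$ is of smaller order. Theorem 3.1 and the triangle inequality complete the proof. $\square$
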